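# On the Complexity of Constructing the Inclusion Boundary Neighbourhood of an Essential Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a Bayesian network by moving between Markov equivalence classes must list, count or sample the inclusion boundary of an essential graph. Existing constructions treat each pair of vertices separately, and the fastest needs time $O(n^2m)$ for $n$ vertices and $m$ edges. We describe all edge additions at once, by means of at most $3n$ sets of vertices. The neighbourhood can then be counted exactly and sampled uniformly in time $O(\min\{n(n+m),n^{\omega+\varepsilon}\})$, where $\omega$ is the exponent of matrix multiplication. It can be listed without repetition in that time plus a constant per neighbour. Edge removals alone need only linear time. We give two matching reductions. Listing has exactly the exponent of Boolean matrix multiplication. On sparse graphs, sampling or even roughly counting the additions takes time $n^{2-o(1)}$ unless the orthogonal vectors problem has a truly subquadratic algorithm.

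## 1 INTRODUCTION

A standard way to learn the structure of a Bayesian network is to walk through the Markov equivalence classes, passing from an essential graph to a member of its *inclusion boundary neighbourhood*. A greedy search lists this neighbourhood at each step. A Monte Carlo method may need its size and a random element. The neighbourhood can be exponentially large, so these tasks call for a compact description of it.

The construction of [Auvray and Wehenkel, 2002] goes through the pairs of vertices. It describes the removals of an edge by complete sets. For additions, it generates possibly exponentially many candidates and tests each one for a consistent extension. A criterion for additions in terms of paths is given in [Chickering, 2002], and an explicit description of the neighbours attached to one pair in [Studený, 2005a]. The best running time that we know of is due to [Schauer and Wienöbst, 2024]. They reduce each pair to counting complete sets in a chordal graph, at cost $O(m)$, and so count and sample all moves in time $O(n^2m)$.

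We show that the pairs need not be treated separately. Once the tail of a new arrow is fixed, all its possible heads and their parent sets can be read from one partition of the vertices. The $n$ partitions are themselves obtained from a transitive closure and a constant number of matrix products. The cost falls from $n^3$ to $n^2$ for sparse graphs, and from $n^4$ to $n^{\omega+\varepsilon}$ for dense ones. Reductions from orthogonal vectors and from Boolean matrix multiplication account for both new bounds.

Section 2 recalls known material and proves the partition theorem on which the construction rests. Section 3 defines the neighbourhood. Section 4 contains the main theorem, the algorithms and the lower bounds. Section 5 discusses the consequences for learning, and section 6 concludes.

Some of our tools have close relatives. The set $H$ of section 2.2 is the convex hull for induced paths studied in [Farber and Jamison, 1986]. The set $L(y)$ used there is a form of the critical set of [Fang *et al.*, 2022], and of the least set that Studený and Schauer and Wienöbst attach to a pair. Our cores resemble the linearly many subproblems used in [Wienöbst *et al.*, 2023] to count the members of a class. Our contributions are the simultaneous description of all additions, the resulting running times and the lower bounds.

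## 2 PRELIMINARIES

This section fixes notation and proves the facts about chordal graphs that section 4 needs. The central one is theorem 2.5.

### 2.1 GRAPHICAL NOTIONS

All graphs have a vertex set $V$ of size $n$. An edge is a *line* $a-b$ or an *arrow* $a\to b$. A *path* is a sequence of one or more distinct vertices in which every step follows a line, or an arrow in its own direction. A cycle is *directed* if its steps are of this kind and at least one is an arrow. A *chain graph* has no directed cycle. A set is *complete* if its vertices are pairwise joined by lines; the empty set is complete.

Until the end of section 2.2, $U$ is a chordal undirected graph. We write $ne(v)$ for the set of vertices adjacent to $v$, and $ne(Q)$ for the set of vertices outside $Q$ adjacent to some vertex of $Q$. Given an ordering of $V$, let $pre(v)$ consist of the vertices of $ne(v)$ earlier than $v$. The ordering is *perfect* if every $pre(v)$ is complete. Maximum cardinality search gives the following lemma [Tarjan and Yannakakis, 1984].

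**Lemma 2.1** *A perfect ordering of $U$ can be found in linear time. It may be chosen to begin with any given complete set, in any given order.*

We fix a perfect ordering. The latest vertex of an induced path is then always one of its ends. If $pre(v)\neq\emptyset$, let $p(v)$ be its latest element. Since $pre(v)$ is complete,

$$pre(v)\subseteq pre(p(v))\cup\{p(v)\}. \tag{1}$$

For $W\subseteq V$, put $d_W(v)=|pre(v)\cap W|$. A non-empty complete subset of $W$ consists of its latest vertex $v$ and an arbitrary subset of $pre(v)\cap W$. The number of complete subsets of $W$ containing a given $y\in W$ is therefore

$$k_W(y)=2^{d_W(y)}+\sum_{v\in W:\;y\in pre(v)}2^{d_W(v)-1}. \tag{2}$$

A connected component $Q$ of $U-S$ is *full* if $ne(Q)=S$. A non-empty set $S$ with at least two full components is a *separator*. These are the usual minimal vertex separators, and they are complete [Dirac, 1961]. A *side* is a pair $(S,Q)$ formed by a separator and one of its full components. Its *core* is $\{y\in Q: S\subseteq ne(y)\}$.

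**Lemma 2.2** *Every core is non-empty, every separator has the form $pre(v)$, and there are at most $2n$ sides.*

**Proof.** Let $(S,Q)$ be a side, $q$ the earliest vertex of $Q$, and $s\in S$. A shortest path from $q$ to $s$ inside $Q\cup\{s\}$ is induced. If $s$ is earlier than $q$, this path has no inner vertex, since such a vertex would be later than both ends. Hence $pre(q)=S$ whenever all of $S$ is earlier than $q$. Applied to an ordering that begins with $S$, this shows that the core is non-empty.

Return to the fixed ordering and let $s$ be the latest vertex of $S$. Suppose that the earliest vertices $q,q'$ of two full components both precede $s$. The induced paths from $q$ to $s$ and from $s$ to $q'$ join into an induced path with an inner vertex later than both ends, which is impossible. So a separator with $r\ge2$ sides equals $pre(q)$ for at least $r-1\geq r/2$ vertices $q$. ∎

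**Lemma 2.3** *Given $S$ and the set of vertices $v$ with $pre(v)\subseteq S$, the components of $U-S$ can be found in time $O(n)$.*

**Proof.** Form a forest on $V$ by joining $v$ to $p(v)$ whenever $pre(v)\not\subseteq S$. We claim that two vertices outside $S$ are connected in this forest exactly when they are connected in $U-S$.

Put $K_v=(pre(v)\cup\{v\})\setminus S$. If $v$ is joined to $p(v)$, then $K_v$ meets $K_{p(v)}$ by (1). A path of the forest thus gives a chain of intersecting complete sets of $U-S$. Conversely, let $u\in pre(v)\setminus S$. Then $v$ is joined to $p(v)$, and either $p(v)=u$ or $u\in pre(p(v))$. Repeating the argument connects $v$ to $u$ in the forest. ∎

### 2.2 A PARTITION OF A CHORDAL GRAPH

Fix $A\subseteq V$. A *shield* of $y$ is a complete set $C\subseteq ne(y)$ that meets every path from $y$ to $A$. We want to describe the shields of all vertices together.

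A side $(S,Q)$ is *hit* if $Q\cap A\neq\emptyset$. It is *active* if it is not hit but another side of $S$ is. Let $H$ be the union of $A$ and of all separators with at least two hit sides. Let $Z$ be the set of vertices lying neither in $H$ nor in the core of an active side.

**Lemma 2.4** *(i) An induced path with both ends in $A$ is contained in $H$. (ii) If $C$ is complete, a component of $U-C$ that misses $A$ also misses $H$.*

**Proof.** (i) Let $a,a'$ be the ends and $y$ an inner vertex. The set formed by $y$ and all vertices off the path separates $a$ from $a'$. A minimal subset $S$ that still separates them contains $y$. By minimality, the components of $a$ and $a'$ in $U-S$ are full. Both are hit, so $y\in H$.

(ii) Suppose that the component contains $h\in H$. As $h\notin A$, it lies in a separator with two full components $Q_1,Q_2$ meeting $A$. For $i=1,2$, there is a path from $h$ to $A$ whose other vertices lie in $Q_i$. This path must meet $C$. So $C$ contains a vertex of $Q_1$ and a vertex of $Q_2$, and these are not adjacent, a contradiction. ∎

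**Theorem 2.5** *The sets $H$, $Z$ and the cores of the active sides are pairwise disjoint. No vertex of $H$ has a shield. For $y\notin H$, let $W$ be the one of these sets that contains $y$, and put*

$$M(y)=\begin{cases}S&\text{if $W$ is the core of the active side $(S,Q)$,}\\ ne(y)\cap H&\text{if $W=Z$.}\end{cases}$$

*The shields of $y$ are exactly the sets $M(y)\cup(K\setminus\{y\})$, where $K$ is complete and $y\in K\subseteq W$.*

**Proof.** If $y$ has a shield $C$, its component in $U-C$ misses $A$. Hence $y\notin H$ by lemma 2.4(ii).

Now let $y\notin H$. Let $L(y)$ be the set of $t\in ne(y)$ from which there is a path to $A$ with no other vertex in $ne(y)\cup\{y\}$. On any path from $y$ to $A$, the final vertex belonging to $ne(y)$ is in $L(y)$. It follows that a subset of $ne(y)$ meets all these paths if, and only if, it contains $L(y)$.

Let $\mathcal R$ be the set of components $R$ of $U-(ne(y)\cup\{y\})$ that meet $A$ and satisfy $ne(R)\neq\emptyset$. Then

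$$L(y)=(ne(y)\cap A)\cup\bigcup_{R\in\mathcal R}ne(R). \tag{3}$$

Each such $ne(R)$ is a separator: $R$ gives a hit side, and $y$ lies in the core of another side.

We first show that $L(y)$ is complete. Suppose that $t,t'\in L(y)$ are distinct and not adjacent, and take shortest paths $\pi,\pi'$ witnessing their membership. Each path is induced, and either has one vertex or continues inside one member of $\mathcal R$. If $\pi$ continues in $R$, then $t'\notin ne(R)$, because $ne(R)$ is complete and contains $t$. So no vertex of $\pi'$ lies in $R$ or is adjacent to it. The same holds with the two paths exchanged. Joining $\pi$ and $\pi'$ through $y$ thus gives an induced path with ends in $A$. By lemma 2.4(i), this contradicts $y\notin H$.

The shields of $y$ are therefore the complete sets between $L(y)$ and $ne(y)$, and $L(y)$ is one of them. By lemma 2.4(ii), the component $Q_y$ of $y$ in $U-L(y)$ misses $H$. Apart from disjointness, it remains to prove that $L(y)=M(y)$ and that

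$$\text{for every }u\in ne(y),\qquad u\in W\iff L(y)\subseteq ne(u). \tag{4}$$

Consider first any $y$ in the core of an active side $(S,Q)$. Then $S$ is a shield of $y$, so $y\notin H$ and $L(y)\subseteq S$. Some other full component of $S$ meets $A$. It is disjoint from $ne(y)\cup\{y\}$, which gives $S\subseteq L(y)$. Thus $y$ determines $S$, and hence $Q$. This proves disjointness. In this case, (4) follows from the definition of the core.

Consider next $y\in Z$. For $R\in\mathcal R$, the side of $ne(R)$ containing $y$ is not active, so it is hit. Hence $ne(R)\subseteq H$, and (3) gives $L(y)\subseteq ne(y)\cap H$. Equality holds because $ne(y)\setminus L(y)\subseteq Q_y$.

To prove (4) for $y\in Z$, let $u\in ne(y)\cap Z$. Then $u\in Q_y$, so every vertex of $H$ adjacent to $u$ lies in $L(y)$. This says that $L(u)\subseteq L(y)$. By symmetry, $L(y)=L(u)\subseteq ne(u)$.

Conversely, let $u\in ne(y)$ satisfy $L(y)\subseteq ne(u)$. Then $u\in Q_y$ and $L(y)$ is a shield of $u$. So $u\notin H$ and $L(u)\subseteq L(y)\subseteq ne(y)$. If $u$ were in the core of an active side, (4) applied to $u$ would put $y$ in the same core. Hence $u\in Z$. ∎

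### 2.3 EQUIVALENCE OF DAGS

Two acyclic directed graphs (DAGs) are *equivalent* if they encode the same conditional independences. This happens exactly when they share their skeleton and their v-structures [Verma and Pearl, 1990]. In particular, reversing an arrow $a\to b$ of $D$ with $pa_D(b)=pa_D(a)\cup\{a\}$ gives an equivalent DAG [Chickering, 1995]. Here $pa_D$ denotes parent sets in $D$.

The *essential graph* $E$ of a class $[E]$ keeps the arrows common to all members and turns the other edges into lines. From now on, $E$ has $m$ edges, $U$ is the graph formed by its lines, $ne$ refers to $U$, and $pa$ refers to $E$. The components of $U$ are the *chain components*. We use the following results of [Andersson *et al.*, 1997].

**Theorem 2.6** *$E$ is a chain graph, $U$ is chordal, and the vertices of a chain component all have the same parents. The members of $[E]$ are the DAGs obtained by orienting each chain component along a perfect ordering. Every chordal undirected graph is essential.*

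Let the $\delta_X$, for $X\subseteq V$, be linearly independent vectors. Up to a constant term, the *standard imset* of a DAG $D$ is $u_D=\sum_v(\delta_{pa_D(v)}-\delta_{pa_D(v)\cup\{v\}})$. The next theorem is from [Studený, 2005b].

**Theorem 2.7** *Two DAGs are equivalent if, and only if, they have the same standard imset.*

The following lemma underlies the criterion of [Chickering, 2002]. We include a proof of the form that we need.

**Lemma 2.8** *Let $C\subseteq ne(y)$. Some $D\in[E]$ has $pa_D(y)=pa(y)\cup C$ if, and only if, $C$ is complete. For any such $D$, there is a path from $y$ to $x$ in $D$ if, and only if, there is one in $E$ that avoids $C$.*

**Proof.** The first claim follows from theorem 2.6 and lemma 2.1, using an ordering that begins with $C$ followed by $y$.

A path from $y$ in $D$ is a path of $E$, and it avoids $C$ by acyclicity. Conversely, take a shortest path $y=v_0,\dots,v_l=x$ of $E$ avoiding $C$. Its first edge leaves $y$ in $D$. If some edge points backwards in $D$, the first such edge gives $v_{i-1}\to v_i\leftarrow v_{i+1}$ in $D$, with $v_i-v_{i+1}$ in $E$. This cannot be a v-structure, so $v_{i-1}$ and $v_{i+1}$ are adjacent. An arrow $v_{i+1}\to v_{i-1}$ in $E$ would close a directed cycle, and any other edge would shorten the path. ∎

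### 2.4 MODEL OF COMPUTATION

Let $c$ be the size of a largest complete set of $U$. The counts that we compute have $O(c+\log n)$ bits. We charge unit time for an arithmetic operation on integers of this size, and for drawing one uniformly below a given bound. Listing needs only integers of $O(\log n)$ bits.

Let $\omega<2.38$ be the exponent of matrix multiplication [Coppersmith and Winograd, 1990]. Fix $\varepsilon>0$ and put

$$T=\min\{n(n+m),\;n^{\omega+\varepsilon}\}.$$

Two operations cost $O(T)$. The first is the product of two matrices of order $O(n)$, one of which has $O(n+m)$ non-zero entries. The second is finding the vertices reachable along arrows of $E$ from each of $O(n)$ given sets. For the latter, we either run one search per set, or compute a transitive closure and one product. Transitive closure has the same exponent as Boolean matrix multiplication [Fischer and Meyer, 1971].

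## 3 DEFINITION OF THE NEIGHBOURHOOD

Order the essential graphs on $V$ by inclusion of their sets of independences. Let $N^+(E)$ consist of the graphs immediately above $E$, and $N^-(E)$ of those immediately below. Their union $N(E)$ is the inclusion boundary neighbourhood. The proof of Meek's conjecture in [Chickering, 2002] yields the following description (see also [Auvray and Wehenkel, 2002, lemma 4.1]).

**Lemma 3.1** *$N^+(E)$ consists of the classes reached by removing one arrow from a member of $[E]$. $N^-(E)$ consists of those reached by adding one arrow to a member without creating a cycle.*

We write $N_{xy}(E)$ for the set of neighbours whose skeleton differs from that of $E$ at the unordered pair $\{x,y\}$. When $x\to y$ is added to or removed from $D\in[E]$, we call $(\{x,y\},P)$ the *label* of the operation, where $P=pa_D(y)\setminus\{x\}$. This way of identifying neighbours is due to [Studený, 2005a].

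**Lemma 3.2** *Two operations on members of $[E]$ reach the same neighbour if, and only if, they have the same label.*

**Proof.** The operation changes the standard imset by

$$\pm(\delta_{P\cup\{x\}}+\delta_{P\cup\{y\}}-\delta_P-\delta_{P\cup\{x,y\}}).$$

The sign depends only on whether $x$ and $y$ are adjacent in $E$. This vector and the label determine each other, so theorem 2.7 applies. ∎

## 4 CONSTRUCTION OF THE NEIGHBOURHOOD

We shall give each neighbour one *characterization* $(x,y,K)$, where $K$ is a complete set containing $y$. Its label is $(\{x,y\},P)$ with

$$P=\big(pa(y)\cup M_x(y)\cup K\big)\setminus\{x,y\}. \tag{5}$$

The set $M_x(y)$ is empty when $x$ and $y$ are adjacent, and is defined in section 4.2 otherwise. To *list* neighbours is to visit their characterizations one after another, with $K$ held on a stack that is updated in place. For any of them, the set $P$ can be written out in time linear in the degree of $y$.

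**Theorem 4.1** *Let $E$ be an essential graph with $n$ vertices and $m$ edges.*

*(i) In time $O(n+m)$, one can compute $|N^+(E)|$ and draw a uniform element of $N^+(E)$. This set can be listed without repetition in time $O(n+m+|N^+(E)|)$.*

*(ii) In time $O(T)$, one can compute $|N_{xy}(E)|$ for all pairs, and hence $|N^-(E)|$ and $|N(E)|$. After that, a uniform element of any of these sets can be drawn in time $O(n)$.*

*(iii) $N^-(E)$ can be listed without repetition in time $O(T+|N^-(E)|)$.*

The statements on sampling concern non-empty sets. Section 4.1 proves (i), and sections 4.2 and 4.3 prove (ii) and (iii). Section 4.4 gives the lower bounds.

### 4.1 REMOVAL OF AN EDGE

The first sentence of the next theorem restates theorems 4.8 and 4.12 of [Auvray and Wehenkel, 2002]. The gain comes from grouping the neighbours by complete set instead of by edge. We write $d_v=|pre(v)|$.

**Theorem 4.2** *The elements of $N^+(E)$ correspond bijectively to the pairs formed by a non-empty complete set $K$ and an edge that is either an arrow into $K$ or a line inside $K$. Consequently,*

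$$|N^+(E)|=\sum_{v\in V}\Big(|pa(v)|\,(d_v+2)\,2^{d_v-1}+d_v(d_v+3)\,2^{d_v-3}\Big).$$

**Proof.** By lemma 2.8, the parent sets of $y$ in $[E]$ are the sets $pa(y)\cup(K\setminus\{y\})$ with $K$ complete and $y\in K$. An arrow $x\to y$ of $E$ can be removed for every such $K$. A line $x-y$ is oriented towards $y$ exactly when $x\in K$. In both cases the label is given by (5), and it determines $K$. For a line, the label is unchanged when $x$ and $y$ are exchanged, so we take $x$ to be the earlier end. Lemma 3.2 now gives the bijection.

A set $K$ with latest vertex $v$ and $j$ other vertices has $(j+1)|pa(v)|+\binom{j+1}{2}$ associated edges. There are $\binom{d_v}{j}$ such sets. Summing over $j$ gives the formula. ∎

**Proof of theorem 4.1(i).** The formula is evaluated in linear time. To sample, choose $v$ and then $j$ with the weights just found. Then choose a uniform $j$-subset of $pre(v)$ and a uniform associated edge.

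To list, enumerate the subsets of each $pre(v)$ depth first, at constant amortized cost per subset, and output the associated edges. Every $K$ with at least two vertices yields a neighbour, so at most $n$ sets yield none. ∎

### 4.2 ADDITION OF AN EDGE

Let $A(x)$ consist of $x$ and of the vertices that have a path to $x$ in $E$ made of arrows only.

**Lemma 4.3** *Let $C\subseteq ne(y)$. There is a path from $y$ to $x$ in $E$ avoiding $C$ if, and only if, there is a path from $y$ to $A(x)$ in $U$ avoiding $C$.*

**Proof.** Take a path of the first kind. If it has no arrow, it is also of the second kind. Otherwise, let $a$ be the tail of its first arrow. All lines after $a$ can be bypassed, because the vertices of a chain component share their parents. So $a\in A(x)$, and the part of the path up to $a$ is as required.

Conversely, extend a path of $U$ from $y$ to $a\in A(x)$ by a path of arrows from $a$ to $x$. As $E$ is a chain graph, the added vertices lie outside the chain component of $y$, and hence outside $C$. ∎

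Apply section 2.2 to $U$ with $A=A(x)$. We write $H(x)$ and $M_x(y)$ for the resulting sets $H$ and $M(y)$. Let $Z(x)$ be obtained from $Z$ by discarding the vertices adjacent to $x$ in $E$. The *cells of $x$* are $Z(x)$ and the cores of the sides active for $A(x)$.

The cells of one vertex are disjoint. The core of a side does not depend on $x$, so by lemma 2.2 there are at most $3n$ cells altogether.

**Theorem 4.4** *Let $x\ne y$ and $P\subseteq V$. The arrow $x\to y$ can be added to some $D\in[E]$ with $pa_D(y)=P$ if, and only if, $y$ belongs to a cell $W$ of $x$ and $P$ is given by (5) for a complete set $K$ with $y\in K\subseteq W$. This set $K$ is unique.*

**Proof.** Suppose that $x$ and $y$ are not adjacent. By lemmas 2.8 and 4.3, the possible sets $P$ are the sets $pa(y)\cup C$, where $C$ is a shield of $y$ for $A(x)$. These shields are described by theorem 2.5. The set $K$ is unique because $M_x(y)$ is disjoint from the cell.

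It remains to check two things: that no active core contains a vertex adjacent to $x$, and that passing from $Z$ to $Z(x)$ only removes the whole intersection of $Z$ with certain chain components. We examine the three kinds of vertices adjacent to $x$.

The parents of $x$ lie in $H(x)$, as does $x$ itself.

A chain component containing a child of $x$ consists of children of $x$ and misses $A(x)$. It has no active side and is discarded entirely.

Finally, let $\tau$ be the chain component of $x$. Then $A(x)\cap\tau=\{x\}$, and so $H(x)\cap\tau=\{x\}$. Every shield of a vertex of $ne(x)$ contains $x$. The separator of an active side in $\tau$ does not contain $x$, since $x$ lies in its hit side. So no active core meets $ne(x)$. If $y\in Z\cap\tau$, its shield $ne(y)\cap H(x)$ is non-empty because $\tau$ is connected. Thus $y\in ne(x)$, and $Z\cap\tau$ is discarded entirely. ∎

Every complete subset of a cell, with any of its vertices as head, thus gives a neighbour. No validity test is left to perform.

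Two triples may still give the same neighbour, as is known for Chickering's operators (see [Schauer and Wienöbst, 2024]). Call two non-adjacent vertices *twins* if they lie in different chain components and have the same parents, or if they lie in the cores of two different sides of one separator.

**Lemma 4.5** *If $x$ and $y$ are twins, the triples $(x,y,\{y\})$ and $(y,x,\{x\})$ both occur in theorem 4.4 and give the same neighbour. No other two distinct triples give the same neighbour.*

**Proof.** By lemma 3.2 and the uniqueness of $K$, a coincidence involves opposite arrows $x\to y$ and $y\to x$. It occurs exactly when their shields $C\subseteq ne(y)$ and $C'\subseteq ne(x)$ satisfy $pa(y)\cup C=pa(x)\cup C'$.

Suppose that $x$ and $y$ share a chain component. The condition then reads $C=C'$. Such a set is contained in $ne(x)\cap ne(y)$ and separates $x$ from $y$ in $U$, so $x$ and $y$ are twins with separator $C$. Conversely, for twins with separator $S$, the side of $y$ is active for $A(x)$ and the side of $x$ is active for $A(y)$. Hence $M_x(y)=M_y(x)=S$, which gives exactly the stated coincidence.

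Suppose that the chain components differ. The condition implies $C\subseteq pa(x)$ and $C'\subseteq pa(y)$. As there is no directed cycle, one of the two sets is empty, say $C'$. Assume that $t\in C$. Choose $D\in[E]$ by starting the component of $x$ with $x$, and that of $y$ with $C\setminus\{t\}$ followed by $t$. Then

$$pa_D(x)=pa(y)\cup C=pa_D(t)\cup\{t\}.$$

The arrow $t\to x$ can thus be reversed within the class, although it is an arrow of $E$. This contradiction shows that $C=\emptyset$ and $pa(x)=pa(y)$.

Conversely, let $pa(x)=pa(y)$. A path from $y$ to $x$ would enter the component of $x$ from a parent of $y$ and close a directed cycle. By symmetry, the empty set is a shield in both directions. ∎

For twins, we drop the triple whose first vertex is the later one. Every neighbour now has exactly one characterization. Put $k(x,y)=k_W(y)$ if $y$ lies in a cell $W$ of $x$, and $k(x,y)=0$ otherwise.

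**Corollary 4.6** *For non-adjacent $x$ and $y$, the number $|N_{xy}(E)|$ equals $k(x,y)+k(y,x)-1$ if they are twins, and $k(x,y)+k(y,x)$ otherwise.*

For example, let $E$ be an undirected triangle on $\{a,b,s\}$ together with a line $s-x$. The only non-empty cell of $x$ is $\{a,b\}$, and that of $a$ is $\{x\}$. The vertices $a$ and $x$ are twins, so $|N_{ax}(E)|=2+1-1=2$. The two labels have $P=\{s\}$ and $P=\{s,b\}$.

### 4.3 COMPUTATION OF THE CELLS

**Algorithm 4.1**

1. Compute a perfect ordering of $U$. For all $u,v$, decide whether $pre(u)\subseteq pre(v)$, whether $pre(v)\subseteq ne(u)$, and whether $pa(u)=pa(v)$.
2. For each distinct non-empty set $S=pre(v)$, find the components of $U-S$ that contain a vertex adjacent to all of $S$. If there are at least two, record them as the sides of $S$, with their cores.
3. Compute every $A(x)$ and the sides that it hits.
4. Compute every $H(x)$.
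5. For each $x$, mark each vertex of an active core with its side, and form $Z(x)$. Record the twins.

The algorithm runs in time $O(T)$. Note first that $T\ge n^2$. Step 1 needs the sizes of three families of intersections, and each family is a product of two matrices with $O(m)$ non-zero entries. Step 2 takes time $O(n)$ per set by lemma 2.3, and it finds exactly the sides by lemma 2.2. Step 3 asks for the vertices reachable along arrows from at most $3n$ sets.

For step 4, take the incidence matrix of vertices and separators. It has at most $m$ non-zero entries by lemma 2.2. Multiply it by the matrix that records, for each separator $S$ and vertex $x$, whether $A(x)$ hits two sides of $S$. The support of column $x$, together with $A(x)$, is $H(x)$.

Step 5 takes time $O(n)$ per vertex $x$, because the active cores are disjoint. Twins in different chain components are known from step 1. Two vertices $x,y$ of the same component are twins exactly when $y$ is marked for $x$ with a side $(S,Q)$ such that $S\subseteq ne(x)$. This inclusion is also known from step 1.

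**Proof of theorem 4.1(ii).** Run algorithm 4.1. Let $W$ range over $V$ and the at most $3n$ cells. One product with the incidence matrix of the sets $pre(v)$ gives all $d_W(v)$. By (2), a second one gives all $k_W(y)$. Corollary 4.6 then gives the count for each non-adjacent pair.

By theorem 4.2, the count for an arrow $x\to y$ is $k_V(y)$. For a line with $x\in pre(y)$, it is

$$2^{d_y-1}+\sum_{v:\;x,y\in pre(v)}2^{d_v-2}.$$

One more product with the same incidence matrix gives all these sums.

To sample, choose a pair by binary search in the partial sums of the counts. Group its characterizations by direction and by the latest vertex $v$ of $K$. There are at most $2n$ groups, and their sizes are the powers of two appearing in (2) or in the last display. Within a group, $K$ consists of at most three prescribed vertices and an arbitrary subset of the rest of $pre(v)\cap W$. The characterization with a given index can therefore be found in time $O(n)$. For twins, we omit the index of the dropped triple. A uniform index gives a uniform neighbour. ∎

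**Proof of theorem 4.1(iii).** Run algorithm 4.1 and treat each cell $W$ in turn. First compute the lists $pre(v)\cap W$. Then, for each $x$ having $W$ as a cell, enumerate the non-empty complete sets $K\subseteq W$ as in section 4.1. Output $(x,y,K)$ for every $y\in K$, except for the dropped triples, of which there are fewer than $n^2$ overall. Apart from the lists, the total cost is $O(n^2+|N^-(E)|)$.

A direct scan produces the lists in time $O(n+m)$ per cell, hence $O(n(n+m))$ in all.

For the other bound, compute the lists for all $v\in V$ along the perfect ordering. By (1), the list of $v$ is found by testing only $p(v)$ and the members of the list of $p(v)$. Each list is a complete subset of $W$. If $w$ is the largest size of such a subset, the cost is $O(n(w+1))$. Now

$$nw\le n\log_2 n+w2^w,$$

and the cell $W$ accounts for at least $w2^{w-1}$ triples. So all lists together cost $O(n^2\log n+|N^-(E)|)$. ∎

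### 4.4 LOWER BOUNDS

The two terms of $T$ are the classical bounds for transitive closure. The next theorem shows that this problem is contained in ours.

**Theorem 4.7** *Suppose that $N^-(E)$ can be listed in time $O(t(n,m)+|N^-(E)|)$, or that all $|N_{xy}(E)|$ can be computed in time $t(n,m)$. Then the transitive closure of a DAG with $n$ vertices and $m$ arrows can be computed in time $O(t(3n,m+2n)+n^2)$.*

*Moreover, for every $\beta>2$, listing $N(E)$ in time $O(n^\beta+|N(E)|)$ is possible if, and only if, Boolean matrices of order $n$ can be multiplied in time $O(n^\beta)$.*

**Proof.** Give each vertex of the DAG two new parents that have no other edge. Every arrow now belongs to a v-structure, so the result $E$ is an essential graph without lines. It has $O(n^2)$ neighbours, and no two original vertices are twins. For original vertices $x$ and $y$, we therefore have $|N_{xy}(E)|=1$ if one is an ancestor of the other, and $|N_{xy}(E)|=2$ otherwise. These numbers and a topological ordering give the transitive closure.

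A Boolean product is read from the transitive closure of a DAG with three layers, which proves one direction of the equivalence. For the other, the products in algorithm 4.1 only decide whether one set meets or contains another, so Boolean products suffice. Listing adds $O(n^2\log n+|N(E)|)$. ∎

When $m=O(n)$, listing is optimal simply because of the size of its output. Counting and sampling have short outputs, so they need a different argument.

We use the *orthogonal vectors* problem in the following form. Given subsets $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ of a set of size $d=\lceil\log_2^2k\rceil$, decide whether $X_i\subseteq Y_j$ for some $i,j$. A randomized algorithm running in time $O(k^{2-\eta})$ with $\eta>0$ would contradict the randomized strong exponential time hypothesis [Williams, 2005].

**Theorem 4.8** *Suppose that, for some $\eta>0$, one of the following tasks can be performed in time $O(n^{2-\eta})$ on essential graphs with no arrow and $O(n\log^4n)$ lines:*

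*(i) approximating $|N^-(E)|$ within a factor $n^\gamma$, for some fixed $\gamma$;*

*(ii) sampling $N^-(E)$ within total variation distance $1/2$ of uniform;*

*(iii) computing $|N(E)|$.*

*Then orthogonal vectors has a randomized algorithm running in time $O(k^{2-\eta'})$ for some $\eta'>0$.*

**Proof.** Delete repetitions among the $Y_j$. Add $d$ new elements, put them in every $Y_j$, and use them to pad every $X_i$ to size $d$. Add $d$ further elements and use them to pad every $Y_j$ to size $2d$. The inclusions $X_i\subseteq Y_j$ are unchanged, and the ground set $\Omega$ has size $3d$.

Build an undirected graph $E$ as follows. Make $\Omega$ complete. For each $i$, add a vertex $a_i$ with $ne(a_i)=X_i$. For each $j$, add a set $R_j$ of $3d$ vertices and make $R_j\cup Y_j$ complete. Any ordering that begins with $\Omega$ is perfect, so $E$ is chordal and hence essential. It has $k\le n=O(kd)$ vertices and $O(kd^2)$ lines. Its complete sets have size at most $5d$, so all counts have polylogarithmically many bits.

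An addition is given by non-adjacent vertices $x,y$ and a complete set $F\ni y$ such that $F\setminus\{y\}$ separates $y$ from $x$. Call it *revealing* if $x=a_i$ and $F$ meets some $R_j$ with $X_i\subseteq Y_j$. We bound the number of additions that are not revealing.

If $F$ meets no $R_j$, it lies in $\Omega$ or in some $X_i\cup\{a_i\}$. There are at most $(k+1)2^{3d}$ such sets.

If $F$ meets $R_j$, then $F\subseteq R_j\cup Y_j$, and $x$ lies outside $R_j\cup Y_j$. We claim that $x$ is equal or adjacent to some $u\in\Omega\setminus Y_j$. This is clear for $x\in\Omega$. For $x=a_i$, it holds because the addition is not revealing. For $x\in R_{j'}$, it holds because $Y_{j'}$ and $Y_j$ are distinct sets of equal size. A vertex $b\in Y_j\setminus F$ would now give a path from $y$ through $b$ and $u$ to $x$ that avoids $F\setminus\{y\}$. So $Y_j\subseteq F$, which leaves at most $k2^{3d}$ sets.

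Altogether, at most $3n^3\,2^{3d}$ additions are not revealing. If no inclusion holds, this bounds $|N^-(E)|$.

If $X_i\subseteq Y_j$, take $x=a_i$ and fix $y\in R_j$. Every $F$ with $X_i\cup\{y\}\subseteq F\subseteq R_j\cup Y_j$ gives an addition, and the labels are distinct. Hence $|N^-(E)|\ge2^{4d-1}$.

The ratio $2^d/(6n^3)$ of the two bounds grows faster than any power of $n$, so (i) distinguishes the two cases. When an inclusion holds, a fraction $1-o(1)$ of $N^-(E)$ comes from revealing additions. The sampler in (ii) then returns, with probability at least $1/2-o(1)$, a new edge with an end $a_i$ such that $X_i$ is contained in some $Y_j$. This can be verified in time $O(kd)$, and a constant number of repetitions suffices. Finally, (iii) gives $|N^-(E)|$ by theorem 4.1(i). ∎

## 5 APPLICATION TO LEARNING

Consider a score $\sum_v f(v,pa_D(v))$ that is constant on equivalence classes. The neighbour $(x,y,K)$ changes it by $\pm\big(f(y,P\cup\{x\})-f(y,P)\big)$, with $P$ given by (5). A greedy step can therefore work on characterizations alone and build only the chosen graph, which takes linear time [Schauer and Wienöbst, 2024].

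Every pair of vertices has at least one neighbour [Auvray and Wehenkel, 2002, theorem 4.5], so $|N(E)|\ge\binom n2$. Listing thus costs $O(1+m/n)$ per neighbour, preprocessing included. A random walk that needs only the sizes of $N^+(E)$ and $N^-(E)$ and a uniform element of one of them makes a step in time $O(T)$, however large the neighbourhood is.

Our results concern the graphical work and do not reduce the number of scores to evaluate. They complement methods that score only part of the neighbourhood [Chickering and Meek, 2015] or reuse candidates from one step to the next [Nazaret and Blei, 2024]. The $O(n(n+m))$ version needs no fast matrix multiplication. We have not measured its performance on data.

## 6 CONCLUSION

The edge additions of an essential graph are described by the complete subsets of at most $3n$ cells. This description lets us count, sample and list the inclusion boundary within the classical time bounds for one transitive closure, plus a constant per listed neighbour. For listing, the exponent is that of Boolean matrix multiplication. For counting and sampling additions in sparse graphs, a smaller exponent would give a truly subquadratic algorithm for orthogonal vectors.

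Two questions remain open. Our lower bounds concern a graph seen for the first time, so it may be possible to update the cells faster after a move. Also, theorem 4.8 does not exclude a subquadratic uniform sampler for the whole of $N(E)$, where removals may far outnumber additions.
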